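# Symbolic Control of Uncertain Euler–Lagrange Systems of Fixed Dimension in Memory Polylogarithmic in the Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based symbolic control with safety margin $\lambda$ stores a number of states that is polynomial in $1/\lambda$. We show that mechanical systems need exponentially fewer. Fix the number of degrees of freedom, a bounded operating region, and $m$ polynomial predicates of fixed degree on the configuration. We partition the region into $(m\log(1/\lambda)/\gamma)^{O(1)}$ cells with the following property. If a task can be enforced from one state of a cell with margin $\lambda$, against an extra acceleration of size $\gamma$ and at distance $\gamma$ from the operating limits, then it can be enforced from every state of that cell with margin $(1-\gamma)\lambda$. One partition serves all second-order plants with given size and Lipschitz bounds, and all linear temporal logic tasks without the next operator. The plant may be underactuated and may include adversarial agents. For tasks given by deterministic parity automata, we obtain a synthesis algorithm that is sound in continuous time and complete up to these tolerances. Its memory is polynomial in the input size, $\log(1/\lambda)$ and $1/\gamma$. Its running time remains polynomial in $1/\lambda$, and the exponents grow rapidly with the dimension. The main tool is a Whitney-type finiteness principle on the tree of all future motions.

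## 1 Introduction

Robots that work in tight spaces must meet logical specifications with small clearances, often with an uncertain model and among agents that they do not control. Symbolic control treats such a problem as a game on a finite abstraction of the dynamics [2], [3]. The method is *robustly complete*: a fine enough grid finds a controller whenever one exists for a slightly more disturbed plant [4]. Complete abstractions have recently been developed for monotone systems as well [5].

The main cost is the size of the abstraction. Multiscale grids [6], [7], on-the-fly synthesis [8] and task-space reduction [9] all lower it. For Euler–Lagrange (EL) systems, Das, Sawarkar and Jagtap [1] remove the velocities from the grid. They plan for the center of a Virtual Confinement Zone (VCZ), a ball of radius $\lambda$ in configuration space, and keep the plant in that ball by feedback.

Three difficulties remain with this approach. A uniform grid that resolves the margin still has order $\lambda^{-n}$ cells. The plant must be fully actuated. The method is also conservative, since its feasibility conditions limit the speed to order $\sqrt\lambda$. The last two are listed as open directions in [1]. They lead to a basic question: if the task involves only the configuration, how many states must be distinguished to recover the whole robust winning domain?

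We show that, in fixed dimension and for a fixed tolerance on forces, the answer is polylogarithmic in $1/\lambda$. The contributions are as follows.

1. In Section 3, we construct cells whose states are interchangeable. Every motion from one state can be converted *causally* into a motion from the other, with a small change in acceleration and a small change in each predicate relative to its size plus $\lambda$.
2. In Section 4, we prove that one partition with $(m\log(1/\lambda)/\gamma)^{O(1)}$ cells determines the winning domains, up to the tolerance $\gamma$, of all the plants and tasks of Section 2 (Theorem 4.3).
3. In Section 5, we give a robustly complete synthesis algorithm for deterministic parity automata whose memory is polynomial in $\log(1/\lambda)$ (Theorem 5.1).
4. In Section 6, we show that order $(\log(1/\lambda))^{n-1}$ cells are necessary.

Finite quotients are classical for timed automata [11] and o-minimal hybrid systems [12], which have special dynamics. Grid methods for kinodynamic planning [13], [14] concern one player and have bounds polynomial in the inverse margin. The limits in [10] concern the accuracy of whole trajectories, whereas we require high accuracy only near the zero sets of the predicates. We know of no earlier polylogarithmic bound for two-player games with mechanical dynamics.

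We borrow several ideas. Our finiteness principle follows the methods of Fefferman, Israel and Luli [15] and Fefferman and Shvartsman [16]. We also use the control with a guide of Krasovskii and Subbotin [17], logarithmic quantization [18], and recursive evaluation as in hierarchical games [19].

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. For a tuple of scalars and vectors, $\|\cdot\|$ is the largest norm of an entry. The set $[a;b]$ is an integer interval, and $\log$ has base two.

The dimension $n$, a degree $\delta$ and a Lipschitz constant $\kappa$ are fixed throughout. Positive constants $c,C$ depend only on them and may change from line to line. We write $A\asymp A'$ if $cA\le A'\le CA$. A semialgebraic set or function has *bounded complexity* if it is described by at most $C$ polynomials of degree at most $C$.

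### 2.2 System Definition

Consider an EL system $M(x)\ddot x+V(x,\dot x)+G(x)=E(x)u+d_0$, where $E(x)$ may have any rank. We write it as

$$
\mathcal S:\quad \ddot x=f(z,u,d),\qquad z=(x,v)=(x,\dot x)\in\mathbb R^{2n},\quad u\in U,\quad d\in D .
$$

The measurable signal $d$ collects disturbances, unknown parameters and the inputs of uncontrolled agents. The configurations of those agents are part of $x$.

**Assumption 1.** The sets $U,D$ are nonempty and compact. The map $f$ is continuous and $\kappa$-Lipschitz in $z$, and $|f|\le1$. The operating region $Z$ is a closed rational box in $\mathbb B\times\mathbb B$.

A smooth EL system on a bounded region meets this assumption after a change of length unit, with $f$ extended outside $Z$ by projection onto $Z$.

Let $\mathcal S_\gamma$ be the system $\ddot x=f(z,u,d)+w$ with an extra disturbance $|w|\le\gamma$. Let $Z_\gamma$ be $Z$ with every face moved inward by $\gamma$. Synthesis uses only the following bounds on the plant.

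**Definition 2.1 (Enclosure).** An enclosure consists of a finite set $\hat U\subset U$ and rational convex polytopes $\hat A(z,u)$, $u\in\hat U$, which are constant on the boxes of a finite grid of $Z$. We require that:

- every $u\in U$ has a $\hat u\in\hat U$ with $|f(z,u,d)-f(z,\hat u,d)|\le\gamma/4$ on $Z\times D$;
- $\operatorname{conv}f(z,u,D)+\frac{\gamma}{16}\mathbb B\subset\hat A(z,u)\subset\operatorname{conv}f(z,u,D)+\frac{\gamma}{8}\mathbb B$.

Enclosures exist by compactness and do not depend on $\lambda$. For a fixed smooth plant with finite-dimensional inputs, they can be taken of size polynomial in $1/\gamma$.

### 2.3 Problem Formulation and Schematic of Solution

The *predicates* are polynomials $g_1(x),\dots,g_m(x)$ of degree at most $\delta$ with rational coefficients in $[-1,1]$. A *task* $\phi$ is a set of infinite words whose letters are subsets of $[1;m]$. We assume that $\phi$ is closed under enlarging letters, and that membership is unaffected by repeating each letter finitely many times. Linear temporal logic formulas without the next operator have these properties once negations are pushed to the atoms and represented by the predicates $-g_j$.

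A trajectory *satisfies $\phi$ with margin $\lambda$* if there are times $0=t_0<t_1<\cdots\to\infty$ and a word $o_0o_1\cdots\in\phi$ such that

$$
g_j(x(t))\ge\lambda\qquad\text{for all } j\in o_i,\ t\in[t_i,t_{i+1}].
$$

A *controller* maps the states sampled so far to an input and a holding time. The holding times must always sum to infinity. There is no other restriction on memory or sampling rate.

**Definition 2.2 (Winning domain).** $W(\gamma,\lambda)$ is the set of initial states from which some controller makes every trajectory of $\mathcal S_\gamma$ stay in $Z_\gamma$ and satisfy $\phi$ with margin $\lambda$.

Given rational $\gamma,\lambda\in(0,1/2]$, we seek a set $\hat W$, and a controller for it, such that

$$
W(\gamma,\lambda)\ \subset\ \hat W\ \subset\ W(0,(1-\gamma)\lambda). \tag{1}
$$

The case of interest is $\lambda\ll\gamma$.

**Example 1.** Let $\ddot x=u+d$ in the plane, with $|u_i|\le1/4$, $|d_i|\le1/8$ and $Z=[-1/2,1/2]^4$. Starting from rest at the origin, the plant must reach $x_1\ge1/4$ while staying in the corridor $|x_2|\le2\lambda$.

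If an input is held for time $t$, the disturbance can spread $x_2$ by $t^2/8$. Hence $t\le\sqrt{32\lambda}$, and the task takes at least $c\lambda^{-1/2}$ samples. A reachability fixed point on $q$ abstract states guarantees arrival within $q$ transitions. So an abstraction with one transition per held input needs $c\lambda^{-1/2}$ states, whatever the shape of its cells. ∎

The example shows that a better grid is not enough. Our solution uses one partition for each time scale and lets an opponent move the state within a cell at the ends of each time block. We prove that an extra acceleration of size $\gamma$ can imitate all these moves together. Only a small part of each partition then has to be in memory at any time.

## 3 Interchangeable States

Fix a nominal period $h>0$. A *step* of duration $\ell>0$ is a tuple $\omega=(\ln(\ell/h),\alpha,\beta)$ with $\alpha,\beta\in\mathbb R^n$. It acts by

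$$
(x,v)\ \longmapsto\ (x+\ell v+\ell^2\beta,\ v+\ell\alpha). \tag{2}
$$

We observe states through

$$
\Phi(z)=\big(z,\ \operatorname{arsinh}(g_1(x)/\lambda),\ \dots,\ \operatorname{arsinh}(g_m(x)/\lambda)\big).
$$

A small change $\varepsilon$ in $\Phi$ changes $g_j$ by $O(\varepsilon(\lambda+|g_j|))$.

**Definition 3.1 (Transfer).** An $(\varepsilon,H)$-transfer from $z$ to $z'$ maps every sequence of steps with $\|\omega_i\|\le2$ to a sequence $(\omega_i')$, where $\omega_i'$ depends only on $\omega_0,\dots,\omega_i$. The resulting state sequences from $z_0=z$ and $z_0'=z'$ must satisfy:

- $\|\omega_i'-\omega_i\|\le\varepsilon$ and $\|\Phi(z_i')-\Phi(z_i)\|\le\varepsilon$ for $i<H$;
- $\omega_i'=\omega_i$ and $z_i'=z_i$ for $i\ge H$.

**Theorem 3.2.** *Let $h\in(0,\lambda]$ and $\varepsilon\in(0,1/2]$ be rational, and let $H\ge1$ be an integer with $r=Hh\le1$. For suitable constants, put $\varepsilon_0=c\varepsilon m^{-C}$. Tile $\mathbb R^{2n}$ by half-open boxes of side $\varepsilon_0r^2$ in position and $\varepsilon_0r$ in velocity.*

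*Each box can be divided into at most $(m\log(1/h)/\varepsilon)^C$ cells of bounded complexity, in time polynomial in $1/\varepsilon$ and the bit length of the data. If $z,z'$ lie in one cell that meets $Z$, there is an $(\varepsilon,H)$-transfer from $z$ to $z'$.*

**Proof.** See Appendices A and B. ∎

**Remark 3.3.** Causality is what makes the theorem apply to games: the correction is chosen before the future inputs of either player are known. The plant does not appear in the statement.

## 4 Symbolic Control on Nested Time Scales

### 4.1 The Symbolic Game

Fix an integer $B\ge2$ and a sufficiently small rational constant $c_1>0$. Let $R$ be the least integer with

$$
h:=B^{-R}\le c_1\gamma^2\lambda,\qquad\text{and put}\qquad \varepsilon=\frac{c_1\gamma}{R+1}. \tag{3}
$$

For $k\in[0;R]$, let $\Pi_k$ be the partition of Theorem 3.2 with $H=B^k$.

**Definition 4.1 (Jump game).** The game has full information and is built from the following parts.

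- In a *level-$k$ jump*, the opponent replaces the state by any state in the same cell of $\Pi_k$.
- In a *move* from $z$, the controller loses if $z\notin Z_{\gamma/2}$. Otherwise the letter $\{j:g_j(x)\ge(1-\gamma/2)\lambda\}$ is emitted and the controller picks $u\in\hat U$. The opponent then applies a step with $\ell=h$, $\alpha\in\hat A(z,u)$ and $|\beta|\le1$.
- A *level-0 block* is one move between two level-0 jumps. For $k\ge1$, a *level-$k$ block* is $B$ blocks of level $k-1$ between two level-$k$ jumps.

A play is an infinite sequence of level-$R$ blocks, called *rounds*. The controller wins if it never loses at a move and the emitted word lies in $\phi$.

### 4.2 Soundness and Completeness

**Theorem 4.2.** *Under Assumption 1, the following hold.*

1. *The controller wins the jump game from every $z\in W(\gamma,\lambda)$.*
2. *If it wins from $z$, then the whole cell of $\Pi_R$ containing $z$ lies in $W(0,(1-\gamma)\lambda)$.*

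**Proof.** See Appendix C. ∎

**Theorem 4.3 (Number of state classes).** *From the predicates, $Z$, $\lambda$ and $\gamma$, one can compute a partition of $Z$ into at most*

$$
\left(\frac{m\log(1/\lambda)}{\gamma}\right)^{C}
$$

*semialgebraic cells, in time polynomial in their bit length and $1/\gamma$. For every plant satisfying Assumption 1 and every task over these predicates, each cell that meets $W(\gamma,\lambda)$ is contained in $W(0,(1-\gamma)\lambda)$.*

**Proof.** Take $B=2$ and restrict $\Pi_R$ to $Z$. Here $r=1$ and $R\le C\log(1/(\gamma\lambda))$. At most $(C/\varepsilon_0)^{2n}$ boxes meet $Z$, so Theorem 3.2 gives the count and the computing time. Theorem 4.2 gives the inclusion. ∎

## 5 Controller Synthesis in Small Memory

Suppose that the task is given by a deterministic parity automaton with Boolean formulas as guards and priorities in $[0;p]$. A run accepts if the largest priority seen infinitely often is even. Let $N$ be $\lceil1/\gamma\rceil$ plus the total bit length of the automaton, the predicates, the enclosure, $Z$, $\gamma$ and $\lambda$. For $\lambda=2^{-L}$, the margin contributes only $O(L)$ to $N$.

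**Theorem 5.1 (Synthesis).** *Under Assumption 1, there is a deterministic algorithm that computes a union $\hat W$ of at most $N^C$ cells satisfying (1). It uses $N^C$ bits of memory and time $(N/\lambda)^CN^{Cp}$.*

*It also returns a periodically sampled controller that, from every state of $\hat W$, keeps $\mathcal S$ in $Z$ and enforces $\phi$ with margin $(1-\gamma)\lambda$ in continuous time. This controller reads the state only through polynomial sign tests. Its description and working memory take $N^C$ bits.*

**Proof.** See Appendix D. ∎

**Remark 5.2.** Neither the algorithm nor the controller computes a transfer. Soundness comes from overapproximation, as with feedback refinement relations [3]. Transfers enter only in the proof of completeness.

**Example 1 (continued).** For fixed $\gamma$ and $\lambda=2^{-L}$, the algorithm handles the corridor with $L^C$ bits, whereas a conventional abstraction has at least $c2^{L/2}$ states. There is no conflict, because the fine cells are generated when needed and then discarded. The domain $\hat W$ contains every robustly winning state, including those with speed far above $\sqrt\lambda$. ∎

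## 6 Case Study: Logarithms Are Necessary

One underactuated linear plant shows that the dependence on $\lambda$ in Theorem 4.3 has the right form.

**Proposition 6.1.** *For $n\ge2$ there is a plant satisfying Assumption 1 with $\kappa=3$ for which the following holds with the predicates $\pm x_1,\dots,\pm x_n$. For all small $\gamma$ and $\lambda$, any partition with the inclusion property of Theorem 4.3 for all tasks has at least $(c\log(1/\lambda))^{n-1}$ cells.*

**Proof.** Put $c_0=1/(100n)$ and $Z=[-20c_0,20c_0]^{2n}$. Let $\gamma\le c_0/10$, and take

$$
\ddot x_i=-c_0-x_i-2\dot x_i\quad(i<n),\qquad \ddot x_n=u,\quad|u|\le c_0 .
$$

Start at rest with $x_n=0$ and $x_i=s_i\in[\sqrt\lambda,c]$. The damped coordinates respect the limits of $Z_\gamma$ forever. On a fixed initial time interval, their accelerations lie in $[-3c_0,-c_0/2]$. Thus $x_i$ stays above $\lambda$ for time $c\sqrt{s_i}$ and reaches zero by time $C\sqrt{s_i}$.

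Consider the task of meeting the predicates $x_n$ and $-x_n$ alternately, $k$ times each, with the predicate $x_i$ holding until the last visit. With margin at least $\lambda/2$, three consecutive visits take time at least $c\sqrt\lambda$. Hence membership in $W(0,(1-\gamma)\lambda)$ requires $k\le C\sqrt{s_i/\lambda}$.

Conversely, the reference $2\lambda\sin^3(ct/\sqrt\lambda)$ has acceleration at most $c_0/2$. If $e$ is the tracking error, the relay $u=-c_0\operatorname{sign}(e+\dot e)$, sampled fast enough, keeps $e+\dot e$ and therefore $e$ arbitrarily small. So the initial state lies in $W(\gamma,\lambda)$ when $k\le c\sqrt{s_i/\lambda}$.

Two initial states for which some $s_i$ differs by a large constant factor must therefore lie in different cells. There are $(c\log(1/\lambda))^{n-1}$ states that differ pairwise in this way. ∎

## 7 Limitations and Future Work

We reduce memory but not time. The controller repeats parts of the synthesis as it runs, so no real-time guarantee is claimed. We do not know whether these games can be solved in time polynomial or quasi-polynomial in $N$.

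The exponents produced by the proof are very large, so the curse of dimensionality remains. The bounds improve on grids only when $1/\lambda$ is much larger than $m/\gamma$.

Predicates with margin $\lambda$ must depend on the configuration alone. Velocity limits are handled through $Z$, with tolerance $\gamma$. Completeness is relative to an extra acceleration in every direction, and to unknown parameters that may vary in time. It therefore does not capture exact nonholonomic constraints or the benefit of learning constant parameters.

## 8 Conclusion

The VCZ method shows that configuration-space tasks need not require a full phase-space grid. We have shown that, in fixed dimension and up to a tolerance on forces, such savings require neither full actuation nor slow motion. Polylogarithmically many cells, chosen without the plant, determine the robust winning domains, and synthesis needs only polylogarithmic memory in $1/\lambda$.

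# Appendix

## A A Finiteness Principle on Motion Trees

A *motion tree* is a rooted tree of finite depth and arbitrary branching. Each node $a$ has a time $t_a$ and a state $z_a=(x_a,v_a)$. The root has time zero, and each edge is a step (2) with $\|\omega\|\le3$. Let $T(a,k)$ consist of $a$ and its descendants at most $k$ steps below it.

A *variation* $F$ assigns to each node a tangent vector $(\tau_a,\eta_a,\zeta_a)$ to $(t_a,x_a,v_a)$. Writing $\Delta$ for the increment along an edge $a\to b$ of duration $\ell$, put

$$
[F]=\sup_{a\to b}\max\left\{\frac{|\Delta\tau|}{h},\ \frac{|\Delta\zeta|}{h},\ \frac{|\Delta\eta-\ell\zeta_a-\Delta\tau\,v_a|}{h^2}\right\}.
$$

A *constraint* is a pair $(a,j)$, and its value on $F$ is

$$
\frac{|\nabla g_j(x_a)\cdot\eta_a|}{\sqrt{\lambda^2+g_j(x_a)^2}} .
$$

For a set $S$ of constraints, $\|F\|_S$ is the supremum of $[F]$ and their values. We write $\|F\|_{\rm all}$ when $S$ contains all constraints on the domain of $F$.

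**Proposition A.1.** *There is an integer $k_*=k_*(n)$ with the following property. Fix a value at the root. If each set $S$ of at most $k_*$ constraints admits a variation with this root value and $\|F\|_S\le1$, then some variation with this root value has $\|F\|_{\rm all}\le C$.*

### A.1 Norms and Cutoffs

Put $\bar n=2n+1$. We represent the value of $F$ at $a$ by

$$
P_a=(\tau_a,\ \eta_a-t_a\zeta_a,\ \zeta_a)\in\mathbb R^{\bar n}.
$$

An edge with $P_a=P_b$ contributes zero to $[F]$. So a variation on a rooted subtree extends to the whole tree without increasing $[F]$.

For $P=(\tau,\eta,\zeta)$ and $r=kh$, define

$$
|P|_{a,k}=\max\{|\tau|/r,\ |\zeta|/r,\ |\eta+t_a\zeta-\tau v_a|/r^2\}.
$$

For $k\le K$ and $b\in T(a,4k)$ we have

$$
(k/K)^2|P|_{a,k}\le|P|_{a,K}\le(k/K)|P|_{a,k},\qquad |P|_{b,k}\asymp|P|_{a,k}. \tag{4}
$$

The last relation holds because $|t_b-t_a|+|v_b-v_a|\le Cr$. Also $[F]\asymp\sup_{a\to b}|P_b-P_a|_{a,1}$. Summing along a path and using (4) gives

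$$
|P_b-P_a|_{a,k}\le C[F]\qquad(b\in T(a,4k)). \tag{5}
$$

**Lemma A.2 (Cutoff).** *Let $k\ge1$, and let $F$ be a variation on $T(a,k)$ with $[F]\le A$ and $|P_a|_{a,k}\le A$. There is a variation $\tilde F$ with the same value at $a$ that vanishes from depth $k$ on and has $[\tilde F]\le CA$. No constraint value increases.*

**Proof.** Choose a smooth function $\chi(t)\in[0,1]$ that equals one near $t_a$ and zero for $t\ge t_a+e^{-3}r$, with $|\chi'|\le C/r$ and $|\chi''|\le C/r^2$. At each node put $\xi=\eta-\tau v$ and

$$
\tilde\tau=\chi\tau,\qquad\tilde\eta=\chi\eta,\qquad\tilde\zeta=\chi\zeta+\chi'\xi .
$$

By (4) and (5), $|\tau|,|\zeta|\le CAr$ and $|\xi|\le CAr^2$. On an edge $b\to b'$,

$$
\Delta\xi=\Delta\eta-\Delta\tau\,v_b-\tau_{b'}\Delta v=O(Ahr).
$$

Hence $|\Delta\tilde\tau|,|\Delta\tilde\zeta|\le CAh$. Finally,

$$
\Delta\tilde\eta-\ell\tilde\zeta_b-\Delta\tilde\tau\,v_b
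=\chi_{b'}(\Delta\eta-\ell\zeta_b-\Delta\tau\,v_b)+\ell\,\Delta\chi\,\zeta_b+(\Delta\chi-\ell\chi_b')\xi_b ,
$$

and each term is $O(Ah^2)$. Constraint values are multiplied by $\chi$. ∎

### A.2 Transport

Let $\sigma_l(a)$ be the set of $P$ with the following property: for every set $S$ of at most $(\bar n+1)^l$ constraints in the subtree of $a$, some variation on that subtree has $P_a=P$ and $\|F\|_S\le1$. These sets are convex, symmetric and decreasing in $l$. Elements of $\sigma_0(a)$ give value at most one to every constraint at $a$.

**(T1)** *If $P\in\sigma_{l+1}(a)$ and $b\in T(a,4k)$, some $P'\in\sigma_l(b)$ has $|P'-P|_{a,k}\le C$.*

To see this, let $S$ have at most $(\bar n+1)^l$ constraints in the subtree of $b$. Consider the set of values $P_b$ of variations with $P_a=P$ and $\|F\|_S\le1$. It is convex. It is compact, because only the finite subtree spanned by $a$, $b$ and $S$ matters. Any $\bar n+1$ of these sets intersect. Helly's theorem gives a point common to all of them, and (5) gives the bound.

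Call a set *$(\rho,\theta)$-thick at $(a,k)$* if it contains $\{P\in\Lambda:|P|_{a,k}\le\theta\}$ for some subspace $\Lambda$ of dimension $\rho$. By (4), thickness persists when $k$ decreases. There is a constant $C_0\ge1$ such that:

**(T2)** *If $\theta\ge C_0$ and $\sigma_{l+1}(a)$ is $(\rho,\theta)$-thick at $(a,k)$, then $\sigma_l(b)$ is $(\rho,\theta/C_0)$-thick at $(b,4k)$ for every $b\in T(a,4k)$.*

Indeed, choose a Euclidean norm within a constant factor of $|\cdot|_{a,k}$, and an orthogonal basis of $\Lambda$ with vectors of length $c\theta$. By (T1), each basis vector is within distance $C$ of an element of $\sigma_l(b)$. For large $\theta$, the symmetric convex hull of these elements contains a $\rho$-dimensional ball of radius $c\theta$. Now apply (4).

### A.3 Proof of Proposition A.1

Put $l_\rho=1+3(\bar n+1-\rho)$ and $\theta_\rho=\Theta^{\bar n+1-\rho}$, where $\Theta$ is a large constant. We prove the following by downward induction on $\rho\in[0;\bar n+1]$.

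**Claim.** *Suppose that $K\le4$, or that $\sigma_{l_\rho}(a)$ is $(\rho,\theta_\rho)$-thick at $(a,K)$. Then every $P\in\sigma_{l_\rho}(a)$ is the value at $a$ of a variation on $T(a,K)$ with $\|F\|_{\rm all}\le C_\rho'$.*

For $\rho=0$ thickness is automatic. The proposition then follows with $k_*=(\bar n+1)^{l_0}$.

If $K\le4$, use (T1) to choose a value in $\sigma_0(b)$ at each other node $b$. This also settles $\rho=\bar n+1$, where thickness is impossible. Now let $\rho\le\bar n$ and $K>4$, and write $l=l_{\rho+1}$ and $\theta=\theta_{\rho+1}$. The constants $C$ in Stages I and II do not depend on $\Theta$.

**Stage I: Stopping nodes.** For a power of two $k\ge2$, call $(b,k)$ *good* if $k=2$, or if $\sigma_l(b')$ is $(\rho+1,\theta)$-thick at $(b',2k)$ for every $b'\in T(b,2k)$. Let $k(b)$ be the largest good $k\le K$.

Call $b$ *terminal* if $2k(b)>K$. If $b$ is not terminal, then $(b,2k(b))$ is not good, and (T2) shows that

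$$
\sigma_{l+1}(b)\ \text{ is not }(\rho+1,C_0\theta)\text{-thick at }(b,k(b)). \tag{6}
$$

Declare $a$ a *stop*. For each nonterminal stop $b$, the nodes $b^+\in T(a,K)$ exactly $k(b)$ steps below $b$ are the next stops. Since $T(b^+,k(b))\subset T(b,2k(b))$, we have

$$
k(b^+)\ge k(b)/2. \tag{7}
$$

**Stage II: Values at the stops.** We construct $P_b'\in2\sigma_{l+1}(b)$ at every stop, starting with $P_a'=P$. At nonterminal stops we also construct $P_b''\in2\sigma_{l+2}(b)$, with

$$
|P_b''-P_b'|_{b,k(b)}\le12C_0\theta,\qquad |P_{b^+}'-P_b''|_{b,k(b)}\le C. \tag{8}
$$

Given $P_b''$, (T1) supplies each $P'_{b^+}$. It remains to obtain $P_b''$ from $P_b'$.

The scales of the stops preceding $b$ sum to at most $K$. Hence (4) and (8) at those stops give $|P_b'-P|_{a,K}\le C\theta$. By (T1), choose $P^*\in\sigma_{l+2}(b)$ with $|P^*-P|_{a,K}\le C$. Then

$$
y=(P_b'-P^*)/3\in\sigma_{l+1}(b),\qquad|y|_{b,K}\le C\theta .
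$$

By (T2), there is a subspace $\Lambda$ of dimension $\rho$ with

$$
\{w\in\Lambda:|w|_{b,K}\le\Theta\theta/C_0\}\subset\sigma_{l+2}(b). \tag{9}
$$

Write $y=w+e$, where $w\in\Lambda$ is nearest to $y$ in $|\cdot|_{b,k(b)}$. Put $\mu=4C_0\theta$. We claim that $|e|_{b,k(b)}\le\mu$.

Suppose not. Multiply $y,w,e$ by a factor less than one to obtain $\tilde y,\tilde w,\tilde e$ with $|\tilde e|_{b,k(b)}=\mu$. Then $|\tilde w|_{b,K}\le C\theta$. For large $\Theta$, (9) gives $\tilde w\in\sigma_{l+1}(b)$, so $\tilde e\in2\sigma_{l+1}(b)$.

The distance from $\tilde e$ to $\Lambda$ is $\mu$. So any vector $w'+t\tilde e$ with $w'\in\Lambda$ and $|w'+t\tilde e|_{b,k(b)}\le\mu/4$ has $|t|\le1/4$ and $|w'|_{b,K}\le\mu/2$. Both summands lie in $\frac12\sigma_{l+1}(b)$, which contradicts (6).

The claim gives $|3w|_{b,K}\le C\theta$, so $3w\in\sigma_{l+2}(b)$ by (9). Thus $P_b''=P^*+3w=P_b'-3e$ has the required properties. We now fix $\Theta$.

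**Stage III: Gluing.** At each stop $b$, the induction hypothesis gives a variation $F^b$ on $T(b,2k(b))$ with value $P_b'$ at $b$ and $\|F^b\|_{\rm all}\le2C'_{\rho+1}$. Use $F^a$ down to the first stops below $a$, or everywhere if $a$ is terminal.

Let $b^+$ be a stop following $b$. By (5) and (8), the value of $F^b-F^{b^+}$ at $b^+$ is bounded by a constant in $|\cdot|_{b^+,k(b)/2}$. Apply Lemma A.2 to this difference on $T(b^+,k(b)/2)$ and add the result to $F^{b^+}$. Use the sum from $b^+$ down to the next stops, or to the bottom of $T(a,K)$ if there are none.

The sum equals $F^b$ at $b^+$. By (7), it equals $F^{b^+}$ at the next stops. The pieces therefore agree where they meet, and they form a variation with $\|F\|_{\rm all}\le C_\rho'$. ∎

## B Proof of Theorem 3.2

We use the following standard facts [20]–[22].

- A first-order formula of bounded length over the reals defines a set of bounded complexity, uniformly in its parameters. A semialgebraic relation defined over $\mathbb Q$ has a semialgebraic selection defined over $\mathbb Q$.
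- A function of one variable with bounded complexity is smooth and monotone on each interval left after removing at most $C$ points.
- Two points of a connected set of bounded complexity are joined within it by a continuous path of bounded complexity.
- Given $q$ rational polynomials of bounded degree in a fixed number of variables, one can compute in polynomial time a partition into $(q+1)^C$ connected cells of bounded complexity on which their signs are constant. Prenex sentences in these polynomials are decidable in polynomial time.

Boxes that miss $Z$ are left undivided. Consider a box that meets $Z$.

**Stage I: Tests.** A *shape* is a rooted tree with at most $2k_*$ nodes, together with at most $k_*$ predicate indices. There are at most $Cm^{k_*}$ shapes.

A *test* $\Xi$ at $z$ assigns times and states to the nodes of a shape, with $(0,z)$ at the root. Each edge must have the form (2) with $h/27\le\ell\le27$ and $|\alpha|,|\beta|\le3$. Let $I(\Xi)$ list:

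- the root state $z$;
- $\ln\ell$, $\alpha$ and $\beta$ on every edge;
- $\operatorname{arsinh}(g_j(x_a)/\lambda)$ at every node, for the indices $j$ of the shape.

Each test defines a norm on $\mathbb R^{2n}$ by

$$
\|\dot z\|_\Xi=\min\{\|dI(\Xi)\dot\Xi\|:\ \dot\Xi\text{ has root component }(0,\dot z)\}.
$$

Here $\dot\Xi$ is an arbitrary perturbation of the node times and states.

For each shape and each $z$, there are tests $\Xi_1,\dots,\Xi_{2n}$ at $z$ such that

$$
\|\dot z\|_\Xi\le4n\max_i\|\dot z\|_{\Xi_i}\qquad\text{for all }\dot z\text{ and all tests }\Xi\text{ of that shape at }z. \tag{10}
$$

Indeed, the linear functionals dominated by at least one of these norms form a spanning set, which is bounded by compactness. Choose $2n$ of them whose determinant has at least half the supremal absolute value. By Cramer's rule, every other functional in the set is a combination of these with coefficients in $[-2,2]$. Take tests that dominate the chosen functionals.

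The differential $dI$ is semialgebraic. Hence (10) is a formula of bounded length in $z$, the tests, $h$, $\lambda$ and the coefficients of the listed predicates. Fix a semialgebraic selection $\Xi_i(z)$ for it, with all these quantities as arguments. Only finitely many formulas occur, and they depend only on $n$ and $\delta$.

**Stage II: Cells.** Every scalar coordinate of $I(\Xi_i(z))$ has the form $\psi(y(z))$. Here $y$ has bounded complexity, and $\psi$ is the identity, $\ln$, or $\operatorname{arsinh}(\cdot/\lambda)$. The states of the tests are bounded, so this coordinate ranges over an interval of length at most $C\log(1/h)$.

Choose $C\log(1/h)/\varepsilon_0$ rational thresholds for $y$, of polynomial bit length, between which $\psi$ varies by at most $\varepsilon_0$. Decompose the box so that all comparisons with thresholds, for all shapes and all $i$, are constant on each cell. This gives the stated number of cells and computing time.

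Join $z$ to $z'$ within their cell by a path $z(s)=(x(s),v(s))$, $s\in[0,1]$, of bounded complexity. Outside a finite set of parameters, define

$$
\nu(s)=\frac{|x'(s)|}{r^2}+\frac{|v'(s)|}{r}+\sum_{\text{shapes}}\sum_{i=1}^{2n}\Big\|\frac{d}{ds}I(\Xi_i(z(s)))\Big\| .
$$

Each coordinate of $x/r^2$, $v/r$ and $I(\Xi_i)$ varies by at most $\varepsilon_0$ along the path and has at most $C$ smooth monotone pieces. Therefore

$$
\int_0^1\nu(s)\,ds\le Cm^{k_*}\varepsilon_0. \tag{11}
$$

The derivative of $\Xi_i(z(s))$ is itself a competitor in the minimum that defines $\|dz/ds\|_{\Xi_i}$. By (10), *every* test at $z(s)$ therefore satisfies

$$
\|dz/ds\|_\Xi\le4n\,\nu(s). \tag{12}
$$

**Stage III: Moving a tree infinitesimally.** Take any motion tree of depth $H$ rooted at $z(s)$, and any set $S$ of at most $k_*$ constraints. Keep the root, the nodes of $S$, and the branching nodes of the subtree they span. There are at most $2k_*$ such nodes.

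Consecutive steps of total duration $\ell$ change the velocity by at most $3\ell$ and depart from free flight by at most $3\ell^2$. So the kept nodes, with the predicate indices of $S$, form a test.

Choose $\dot\Xi$ attaining the minimum in (12). Its constraint values on $S$ are at most $C\nu$. On a test edge from $a$ to $b$, differentiating (2) gives

$$
\Delta\tau=\ell\,d\ln\ell,\qquad\Delta\zeta=d(\ell\alpha),\qquad\Delta\eta-\ell\zeta_a-\Delta\tau\,v_a=d(\ell^2\beta). \tag{13}
$$

If this edge represents $k$ steps, then $\ell\asymp kh$, so $|P_a-P_b|_{a,k}\le C\nu$. Along the corresponding path, use the constant variation $P_b$ plus the cutoff of the constant variation $P_a-P_b$. Extending to the rest of the tree gives a variation with $\|F\|_S\le C\nu$.

Proposition A.1 now gives a variation with root value $(0,dz/ds)$ and $\|F\|_{\rm all}\le C\nu$. This root value has norm at most $\nu$ at scale $H$. By Lemma A.2, we may assume that $F$ vanishes at depth $H$.

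By (5), and because $r\le1$ and the velocities are bounded, all $\eta_a$ and $\zeta_a$ are $O(\nu)$. Applying (13) to single edges, we conclude that every step $\omega$ and every observation $\Phi(z_a)$ has derivative at most $C\nu$ in the direction $F$.

**Stage IV: Integration.** Start with the tree of all sequences of at most $H$ steps from $z$ with $\|\omega_i\|\le2$. Keep the underlying tree fixed. Measure a change in its times and states by the supremum of the changes in all steps and observations.

On motion trees rooted along the path, these quantities have uniformly bounded first and second derivatives in the node times and states. The bounds may depend on $h$ and $\lambda$.

Remove small neighborhoods of the finitely many exceptional parameters. On each remaining interval, take Euler increments of size $\Delta s$ in the direction given by Stage III, and reset the root to the path after each increment. An increment costs at most $C\nu(s)\Delta s+O(\Delta s^2)$. Cross each removed neighborhood by moving the root alone. By continuity of the path, this costs as little as we wish.

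The total cost is thus at most $C\int\nu$ plus an arbitrarily small error. By (11) and the choice of $\varepsilon_0$, it is below $\varepsilon$. In particular, all steps keep norm at most three throughout, so Stage III applies at every increment.

The final tree has root $z'$ and unchanged states at depth $H$. Reading its steps along a branch, and copying all later steps, defines the transfer. It is causal because sequences with a common prefix share the corresponding edges. ∎

## C Proof of Theorem 4.2

### C.1 Soundness

From $z\in Z_{\gamma/2}$, holding $u\in\hat U$ for time $h$ moves the plant by at most $Ch$. So the plant stays in $Z$, its mean acceleration lies in $\hat A(z,u)$, and it performs a step with $|\beta|\le1/2$.

The plant started anywhere in the initial cell is therefore one particular opponent. This opponent uses the first jump to select its initial state and leaves the state unchanged at all later jumps. A winning strategy makes the emitted word lie in $\phi$. During each period the predicates change by at most $Ch\le\gamma\lambda/2$, so the trajectory satisfies $\phi$ with margin $(1-\gamma)\lambda$.

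### C.2 Completeness

Let a controller $\mathcal K$ witness $z_0\in W(\gamma,\lambda)$.

**Stage I: A guide for plays without jumps.** Suppose that, after we choose $u_i\in\hat U$ at $z_i$, an opponent chooses any step with

$$
\|\omega_i\|\le2,\qquad\operatorname{dist}\big(\alpha_i,\operatorname{conv}f(z_i,u_i,D)\big)\le\gamma/4. \tag{14}
$$

Let $t_i$ be the sum of the earlier durations. We choose the inputs while simulating a trajectory $y$ of $\mathcal S_\gamma$ under $\mathcal K$ from $z_0$, so that

$$
|z_i-(y,\dot y)(t_i)|\le Ch/\gamma\qquad\text{for all }i. \tag{15}
$$

Put $e_i=x_i-y(t_i)$ and $s_i=e_i+v_i-\dot y(t_i)$. Choose $u_i\in\hat U$ to minimize $\max_d s_i\cdot f(z_i,u,d)$.

On $[t_i,t_{i+1}]$, answer each input $u$ of $\mathcal K$ with a disturbance $d$ that maximizes $s_i\cdot f(z_i,u,d)$. Also apply $w=\gamma s_i/|s_i|$, or $w=0$ if $s_i=0$. While $z_i\in Z$, (14) and Definition 2.1 give

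$$
s_i\cdot(\alpha_i-\ddot y)\le|s_i|\big(-\gamma/2+C(|e_i|+|s_i|+h)\big).
$$

Moreover,

$$
\begin{aligned}
e_{i+1}&=(1-\ell_i)e_i+\ell_is_i+O(h^2),\\
s_{i+1}&=s_i+\ell_i(s_i-e_i)+\int_{t_i}^{t_{i+1}}(\alpha_i-\ddot y)\,dt+O(h^2).
\end{aligned}
$$

While $|e_i|+|s_i|\le c\gamma$, it follows that

$$
|s_{i+1}|^2\le|s_i|^2-c\gamma h|s_i|+Ch^2 .
$$

Since $s_0=e_0=0$, this gives $|s_i|\le Ch/\gamma$, and then $|e_i|\le Ch/\gamma$. The guide stays in $Z_\gamma$. By (3), both provisos therefore hold at all times, which proves (15).

**Stage II: Removing jumps.** Consider a finite play of the jump game in which every jump occurs in a cell meeting $Z$. Remove the jumps from last to first. To remove a level-$k$ jump from $z^-$ to $z^+$, apply a fixed $(\varepsilon,B^k)$-transfer from $z^+$ to $z^-$ to the steps that follow it.

Level-$k$ jumps occur only at move indices divisible by $B^k$, at most twice at each such index. Each affects only the next $B^k$ moves. So each step, and the observation at its start, changes in total by at most

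$$
2(R+1)\varepsilon=2c_1\gamma. \tag{16}
$$

The original steps have norm at most $9/8$. All intermediate steps therefore have norm at most two, as the transfers require.

The result is a play without jumps from $z_0$. It satisfies (14) by Definition 2.1, (16) and the Lipschitz bound on $f$. Because transfers are causal, extending the original play only extends this new play.

**Stage III: The strategy.** Before each move, remove the jumps from the history and play the input given by Stage I. Let $\hat z_i$ be the actual state at move $i$. By (15) and (16), $\hat z_i\in Z_{\gamma/2}$.

The next step and the jumps following it displace the state by at most $Ch+2(R+1)\varepsilon\le\gamma/2$. Those jumps therefore occur in cells meeting $Z$, and so do the initial jumps. By induction, the strategy is always defined and never loses at a move.

The guide satisfies $\phi$ with margin $\lambda$. If $g_j(y(t))\ge\lambda$ for some $t\in[t_i,t_{i+1}]$, then (15) and (3) give $g_j(x_i)\ge(1-\gamma/4)\lambda$. By (16), $g_j(\hat x_i)\ge(1-\gamma/2)\lambda$, so $j$ is emitted at move $i$.

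Take a common refinement of the times $t_i$ and the times witnessing the margin of $y$. On this refinement, the emitted word contains the witnessing word letter by letter. The closure properties of $\phi$ show that the emitted word lies in $\phi$. ∎

## D Proof of Theorem 5.1

Take $B=N$. Let $q$ record the automaton state and the largest priority seen so far in the current round. A *level-$k$ pair* is a cell of $\Pi_k$ together with a value of $q$. We identify a list of pairs with its union.

**Stage I: Locality.** A level-$k$ block has duration $r=B^kh$ and contains $2B^{k-j}$ jumps of each level $j\le k$. Such a jump changes the velocity by at most $\varepsilon B^jh$ and the position by at most $\varepsilon(B^jh)^2$.

Let $(x_0,v_0)$ be a corner of the box in which the block starts. Since $(R+1)\varepsilon\le1$, every state reached at elapsed time $t$ lies in the *window*

$$
|v-v_0|\le Cr,\qquad|x-x_0-tv_0|\le Cr^2 .
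$$

A window meets at most $(CB^2/\varepsilon_0)^{2n}$ boxes of level $k-1$, and hence at most $N^C$ pairs of that level. Theorem 3.2 generates them in time $N^C$.

**Stage II: Solving a block.** Given a level-$k$ pair and a list $Y$ of such pairs, the procedure $\mathrm{Test}_k$ decides whether the controller can force the block to end in $Y$.

For $k=0$, it checks whether every state of the cell lies in $Z_{\gamma/2}$ and has an input whose successors all lie in $Y$. For each input, the quantifier over successors can be eliminated in polynomial time, since the number of variables is fixed [20]. The remaining check is also polynomial.

For $k\ge1$, it builds lists $Y_B,\dots,Y_0$ of level-$(k-1)$ pairs:

- $Y_B$ contains the pairs that meet the final window and are contained in $Y$.
- For $i<B$, $Y_i$ contains the pairs that meet the window at time $ir/B$ and pass $\mathrm{Test}_{k-1}$ with target $Y_{i+1}$.

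It accepts if the initial pair is contained in $Y_0$.

Acceptance yields a strategy by concatenation. Conversely, backward induction shows that $Y_i$ contains every pair that can occur at that time and from which $Y$ can be forced, since no play leaves the windows. So the procedure is correct.

Each call stores $N^C$ bits and makes at most $N^C$ recursive calls. The recursion has depth $R+1\le CN$. The memory is therefore $N^C$ after enlarging $C$. The time is $N^{C(R+1)}$, which is at most $(N/\lambda)^{C'}$ by (3).

**Stage III: The infinite horizon.** Form a parity game whose controller vertices are the level-$R$ pairs with cells meeting $Z$. The priority of a vertex is the one recorded in $q$. A move is a list $Y$ of vertices accepted by $\mathrm{Test}_R$ after that record is reset to zero. The opponent then selects a member of $Y$. A vertex with no move is losing.

Let $\hat W$ be the union of the cells that are winning with the initial automaton state. A winning strategy in the jump game gives one in this game. Offer the list of all possible outcomes of the next round, and then extend the history by a round that leads to the selected outcome. By Theorem 4.2, $W(\gamma,\lambda)\subset\hat W$.

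There are at most $N^C$ controller vertices, and the moves need not be listed. The progress-measure algorithm [23] computes the winning set and a positional strategy by repeatedly raising vertex labels in a totally ordered set, here of size $N^{C(p+1)}$. Give the opponent's vertices priority zero. The label of such a vertex $Y$ is then the largest label of its members, and need not be stored.

An update requires a move that minimizes this largest label. Any superset of a legal move is legal. It therefore suffices to run $\mathrm{Test}_R$ on the at most $N^C$ sublevel sets of the current labels. This gives the stated time and memory, and one list $Y$ for each winning vertex.

**Stage IV: The controller.** At the start of a round, the controller looks up $Y$ and runs the corresponding successful call. For each level, it keeps the lists of the block currently being executed.

At the start of sub-block $i$, the measured state and $q$ lie in $Y_i$. The call for their pair with target $Y_{i+1}$ therefore succeeds, and the controller descends to it. At level zero, polynomial sign tests select an input whose successors all lie in the target.

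This uses $N^C$ bits. As in Appendix C.1, the plant is a legal opponent. The automaton therefore accepts, the plant stays in $Z$, and the trajectory satisfies $\phi$ with margin $(1-\gamma)\lambda$. Hence $\hat W\subset W(0,(1-\gamma)\lambda)$. ∎
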